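# On the Capacity of Frequency-based Channels with Insertions and Deletions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In short-molecule DNA storage, the message is carried by the frequencies of the molecule types in a pool. We study how much can be stored when every read suffers independent insertions, deletions and substitutions at fixed rates. We assume uniform inserted symbols, an invertible doubly stochastic substitution matrix, and a number of reads proportional to the number of molecules. Two readers are solved exactly. One always reports a fixed number of symbols, padding short reads with uniform symbols, and the other discards reads of the wrong length. For molecule lengths below an explicit threshold, we give the optimal log-cardinality in closed form, up to $o(1)$ nats per molecule type and with a strong converse. Above the threshold, the information per type vanishes. For a reader that keeps every read in full, we give bounds on the noise penalty that differ by $O(\delta^2\log(1/\delta))$ as the larger of the insertion and deletion probabilities, $\delta$, tends to zero. The proofs combine a determinant formula for the capacity with an explicit singular value decomposition of the channel.

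## I. Introduction

### A. Background and Motivation

A DNA pool holds $K$ unordered molecules of length $L\approx\beta\log K$ over an alphabet of size $q$. When $\beta<1/\log q$, there are more molecules than the $n=q^L$ possible types, so data must be written in the type counts. Shomorony and Heckel [2] conjectured that noiseless reading then yields about $\frac12\log r$ nats per type, where $r$ is the number of reads per type. This was proved in [3] and [4].

Gerzon, Shomorony and Weinberger [1] added an identification kernel $W$. For well-conditioned kernels and a range of $\beta$, they gave an achievability bound with the penalty $\frac1{2n}\log\det WW^\top$, which they evaluated for Kronecker powers. Their converse is the noiseless one. Tamir, Weinberger and Guillén i Fàbregas [5] analyzed concatenated codes for symmetric memoryless noise. Su, Wang and Guruswami [6] gave efficient codes for quaternary symmetric substitutions, at an extra cost of $L\log2$ nats per type.

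The DNA results in these works concern noise that preserves symbol positions. Real reads also contain insertions and deletions [7], which destroy the Kronecker form, and [1] leaves this case open. It is not evident that an exact answer should exist, since the ordinary capacity is unknown even for the binary deletion channel [8].

### B. Contribution

Let $p$ and $d$ be the insertion and deletion probabilities, and let $w$ be the substitution matrix. Under the assumptions of Section II, the fixed-length reader and the size-selecting reader each store $\frac12\log r+L\Delta+O(\log L)$ nats per type whenever $\beta<1/(\log q-2\Delta)$. Their respective penalties are

$$\Delta_F=\tfrac1q\log|\det w|+\log\big((1-p)(1-d)\big),$$

$$\Delta_S=\Delta_F-\log\Big(\sqrt{pd}+\sqrt{(1-p)(1-d)}\Big).$$

Theorem 2 also identifies the logarithmic and constant terms, for all $p,d\in(0,1)$ and every fixed error probability. For the reader that keeps all reads, we do not obtain an exact formula. Theorem 3 gives explicit bounds, which agree to first order in $p$ and $d$. Proposition 1 attains the leading term for the size-selecting reader with a nearly linear number of arithmetic operations.

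Several ingredients have precedents. The determinant penalty is from [1], and its volume interpretation is described in [6]. The constant $\frac12\log\frac e{2\pi}$ and a determinant term appear for optical intensity channels with Gaussian noise [11], [12]. Our coarse converse uses divergence covering, in the spirit of [13]. The decomposition of the space of words behind Theorem 4 is that of Even-Zohar, Lakrec and Tessler [9], who built on operators of Dieker and Saliola [10] to diagonalize the limiting covariance of subword counts. We rederive it by a standard $\mathfrak{sl}_2$ calculation and apply it to the channel at finite lengths. Our efficient code follows the Fourier modulation of [6], adding random signs and equalization.

## II. System Model

Logarithms are natural, $a^+=\max\{a,0\}$, and limits are taken as $L\to\infty$. The alphabet $\mathcal A$ has size $q\ge2$, and $n=q^L$.

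A codeword is a vector of $n$ nonnegative integer counts with total $K=ng$. The reader samples $N=nr$ molecules uniformly with replacement. Each passes independently through a read kernel, and the decoder receives the histogram of the results. Fix any $\epsilon\in(0,1)$, and let $M^*$ be the largest size of a code with average error probability at most $\epsilon$.

**The insertion–deletion–substitution (IDS) channel.** Fix $p,d\in(0,1)$ and an invertible doubly stochastic $q\times q$ matrix $w$, possibly the identity. Write $\bar p=1-p$ and $\bar d=1-d$. Each symbol is deleted with probability $d$, and each survivor passes through $w$. Before each survivor, and at the end of the word, $i\ge0$ uniform symbols are inserted with probability $\bar pp^i$. All choices are independent. We consider three readers.

- **F (fixed length)** appends independent uniform symbols to the channel output and reports the first $L$ symbols. This models a sequencer that runs for $L$ cycles on a molecule with a random flank.
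- **S (size selection)** reports the output if its length is $L$ and discards it otherwise, as is done for example in [15].
- **U (unrestricted)** reports the whole output.

Apart from the final insertion slot, which is irrelevant for F, this family contains the Davey–MacKay channel [14]. In that channel, an insertion immediately followed by a deletion acts as a uniform substitution and can be absorbed into $w$.

**Operators.** Let $\mathcal H_m$ be the space of real functions on $\mathcal A^m$. We write $\langle f\rangle$ for the uniform average and $\|f\|^2=\langle f^2\rangle$. Dividing a codeword by $g$ gives its *density* $f\in\mathcal H_L$. A nonnegative matrix $B$ on $\mathcal A^L\times\mathcal A^m$ acts on densities by

$$(Bf)(y)=q^{m-L}\sum_xf(x)B(x,y).$$

It is *balanced with mass* $\nu>0$ if its rows sum to $\nu$ and $B1=\nu$. In that case $\|B\|\le\nu$. It is *smooth* if $B(x,y)\le L^{O(1)}B(x,y')$ whenever $y$ and $y'$ differ in one position. Throughout,

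$$\mu=L^{-4},\qquad k_0=\lceil4\log_qL\rceil,$$

so that $q^{L-k_0}\le\mu n$.

## III. Capacity Bounds

**Definition 1 (Flat kernel).** A sequence of doubly stochastic kernels $V$ on $\mathcal A^L$ is *flat with exponent* $\gamma$ if all but $O(\mu n)$ of its singular values are $e^{\gamma L+o(L)}$, uniformly, and $\|V^{-1}\|\le e^{O(L^2)}$.

**Theorem 1 (Converse and achievability).** Let the read kernel $V$ be smooth and flat with exponent $\gamma<0$. Assume $\frac1L\log r\to\rho>0$.

1. If $\rho+2\gamma<0$, then $\log M^*=o(n)$.
2. If $\rho+2\gamma>0$, $N=O(K)$ and $\log K=O(L)$, then

$$\frac1n\log M^*=\frac12\log\frac{er}{2\pi}+\frac1n\log|\det V|+o(1).\tag{1}$$

**Example 1.** The log singular values of $w^{\otimes L}$ are distributed as a sum of $L$ bounded i.i.d. variables with mean

$$\Delta_w=\tfrac1q\log|\det w|.$$

By Hoeffding's inequality, $w^{\otimes L}$ is flat with exponent $\Delta_w$. If $w$ has positive entries, then $w^{\otimes L}$ is smooth and $\Delta_w<0$. For such $w$, when $\rho+2\Delta_w>0$, (1) shows that the determinant penalty of [1] is tight.

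It also shows that the constant term in [1, Thm. 2] needs correction for small $r/g$. That constant tends to zero with $r/g$, whereas the true constant is $\frac12\log\frac e{2\pi}\approx-0.419$.

## IV. Application to DNA Storage

In this section $L/\log K\to\beta\in(0,1/\log q)$ and $N=\Theta(K)$, so $\rho=1/\beta-\log q$. Put

$$z=\frac{pd}{\bar p\bar d},\qquad b=\sqrt{pd}+\sqrt{\bar p\bar d},\qquad\lambda_*=\frac{\sqrt z}{1+\sqrt z}.$$

Thus $\Delta_F=\Delta_w+\log(\bar p\bar d)$ and $\Delta_S=\Delta_F-\log b$.

**Theorem 2 (Exact capacity under IDS noise).** If $\rho+2\Delta_F>0$, then

$$\frac1n\log M_F^*=\frac12\log\frac{er}{2\pi}+L\Delta_F-\frac{\log(\bar p\bar d)}{q-1}+o(1).$$

If $\rho+2\Delta_S>0$, then

$$\frac1n\log M_S^*=\frac12\log\frac{er}{2\pi}+L\Delta_S+\Big(\frac14+\frac1{q-1}\Big)\log L+c_S+o(1),$$

where

$$c_S=\frac12\log\bar p+\frac14\log\big(4\pi\lambda_*(1-\lambda_*)\big)+\frac{\log\big(z(1+1/q)\big)}{q-1}-\sum_{i\ge2}\frac{\log i}{q^i}.$$

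For either reader, if the corresponding $\rho+2\Delta$ is negative, then $\log M^*=o(n)$.

For the unrestricted reader, define

$$\psi(\lambda)=-\log\Big(\frac{pd}\lambda+\frac{\bar p\bar d}{1-\lambda}\Big),\qquad0<\lambda<1.$$

By Cauchy–Schwarz, its maximum is $\psi(\lambda_*)=-2\log b$. Let

$$\Gamma^-(x)=-\Big(1+\frac1q\Big)\log(1-x),$$

$$\Gamma^+(x)=\inf_\alpha\ -(1+2\alpha)\log\left(1-\Big(\frac x{1-q^{-\alpha}}\Big)^{1/(1+2\alpha)}\right).$$

The infimum is over $\alpha\in(0,1]$ with $x<1-q^{-\alpha}$, and is $+\infty$ if there is no such $\alpha$. Set

$$\Delta^\pm=\Delta_F+\frac12\sup_{0<\lambda<1}\big[\psi(\lambda)+\Gamma^\pm(p\lambda)\big].$$

**Theorem 3 (Unrestricted reads).** We have $\Delta^->\Delta_S$ and

$$\Big(\frac\rho2+\Delta^-\Big)^+-o(1)\le\frac{\log M_U^*}{nL}\le\Big(\frac\rho2+\Delta^+\Big)^++o(1).$$

As $\delta=\max\{p,d\}\to0$, each of $\Delta_S$, $\Delta^-$ and $\Delta^+$ equals

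$$\Delta_w-\tfrac12\big(\sqrt p+\sqrt d\big)^2+O\big(\delta^2\log(1/\delta)\big).$$

Below the threshold, discarding reads of the wrong length is therefore strictly suboptimal, but it is optimal to first order in the noise.

**Proposition 1 (Efficient codes).** If $\rho+2\Delta_S>0$, there are codes for reader S with vanishing error probability and $\log M\ge nL(\rho/2+\Delta_S-o(1))$. Computing the count vector and decoding the histogram take $nL^{O(1)}$ arithmetic operations. This also holds for $p=d=0$.

For $p=d=0$, this removes the loss of $L\log2$ in [6], although we prove a slower decay of the error probability.

**Example 2.** Take $q=4$, with insertion, deletion and symmetric substitution probabilities all equal to $0.01$. Then $\Delta_F=\Delta_S\approx-0.0302$, and the threshold in Theorem 2 is $\beta\log4\approx0.958$. Evaluating Theorem 3 numerically with $\alpha=0.07$ places $\Delta^-$ and $\Delta^+$ between $-0.0302$ and $-0.0286$.

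## V. Proof Outline

### A. The Determinant Formula

Achievability in (1) follows by counting lattice points in an ellipsoid. The converse is harder because sampling noise depends on the signal. A codeword might make some outputs rare, and hence precisely measurable.

Smoothness limits this effect, since it forces most output intensities to have the same exponential order. Flatness then lets us split a code into $e^{o(n)}$ classes, in each of which most intensities are nearly fixed. Within a class, Jensen's inequality shows that any reduction in noise costs more in input volume than it gains.

### B. The Spectrum of the IDS Channel

Let $W_m$ be the IDS kernel restricted to outputs of length $m$. Let $\sigma_0=1,\sigma_1,\dots,\sigma_{q-1}$ be the singular values of $w$. For $u\in\{0,\dots,q-1\}^L$, let $t$ be the position of its last nonzero letter, with $t=0$ if there is none. Let $j$ be the number of zeros before position $t$, and put $\sigma(u)=\prod_i\sigma_{u_i}$.

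**Theorem 4.** There is an orthonormal basis $\{v_u\}$ of $\mathcal H_L$, independent of $m$, $p$ and $d$, such that for each $m$ the vectors $W_mv_u$ are orthogonal. Their norms are $\sigma(u)\tau_m(u)$, where

$$\tau_m(u)=\sum_{s=t}^{\min\{L,m\}}d^{L-s}\bar d^{s}p^{m-s}\bar p^{s+1}\sqrt{\binom{L-t}{L-s}\binom{L+j}{L-s}\binom{m-t}{m-s}\binom{m+j}{m-s}}.\tag{2}$$

The index $s$ counts surviving symbols, and all but $\mu n$ words have $t>L-k_0$. In almost every direction, then, only reads with $O(\log L)$ deletions carry signal. The other reads contribute only sampling noise, which is why closed forms are possible.

## VI. Conclusion

Below explicit length thresholds, we found the capacity of the frequency-based IDS channel to within $o(1)$ nats per type, for fixed-length and size-selected reads. The exact penalty for unrestricted reads remains open, as does the growth rate of $\log M^*$ above the thresholds. Our converse uses the fact that the noise preserves the uniform distribution, so biased errors would need a further idea.

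## Appendix A: Proof of Theorem 1

### A. Achievability

Let $|\cdot|$ be the Euclidean norm on $\mathbb R^n$. Draw the codewords independently and uniformly from all count vectors. The number of these vectors is

$$\binom{K+n-1}{n-1}\ge\frac{K^{n-1}}{(n-1)!}\ge(eg)^ne^{-o(n)}.\tag{3}$$

Given the codeword $X$, the histogram $Y$ is multinomial with probability vector $Q=VX/K$. Write $Y-NQ=\sum_{i=1}^N\xi_i$, with i.i.d. centered terms. They satisfy $|\xi_i|^2\le2$, $\mathbb E|\xi_i|^2\le1$ and $\operatorname{Cov}\xi_i\preceq\operatorname{diag}Q$.

The variables $|\xi_i|^2$ and $\xi_i\cdot\xi_j$, $i<j$, are uncorrelated. Hence $|Y-NQ|^2$ has conditional mean at most $N$ and conditional variance at most $4N+2N^2|Q|^2$. For a uniform count vector, $\mathbb E|X|^2=K+2K(K-1)/(n+1)$, so $\mathbb E|Q|^2\le2/n+1/K$. By Chebyshev's inequality, with probability $1-o(1)$,

$$|Y-(r/g)VX|\le(1+1/L)\sqrt N.$$

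The decoder looks for a unique codeword passing this test. Fix $Y$. The unit cubes centered at the integer vectors that pass lie in the same ellipsoid with its radius increased by $(r/g)\sqrt n/2=o(\sqrt N)$. Comparing volumes, the number of such vectors is at most

$$(g/r)^n(2\pi er)^{n/2}|\det V|^{-1}e^{o(n)}.$$

Dividing by (3) and applying the union bound gives the lower bound in (1).

### B. A Coarse Converse

Say that $B$ has *bulk norm at most* $\sigma$ if $\|Bv\|\le\sigma e^{o(L)}\|v\|$ on a subspace of codimension $O(\mu n)$. Below, $G$ always denotes a set of $\lceil\mu n\rceil$ input words. All estimates are uniform in $G$ and in the codeword.

**Lemma 1.** Let $B$ be smooth and balanced, with mass $\nu$ and output length $m\le L$.

1. For nonzero $f\ge0$, the function $Bf$ is within a factor $e^{o(L)}$ of its geometric mean outside a fraction $\mu/4$ of the outputs.
2. The geometric mean of $B1_G$ is at least $\nu e^{-o(L)}$.
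3. If $B$ has bulk norm at most $\sigma$, then on a subspace of codimension $O(\mu n)$,

$$\Big\langle\frac{(Bv)^2}{B1_G}\Big\rangle\le\frac{\sigma^2}\nu e^{o(L)}\|v\|^2.$$

*Proof.* Changing one output symbol changes $\log Bf$ by at most $c=O(\log L)$. McDiarmid's inequality [16] bounds the fraction of outputs at which it deviates from its mean by more than $x$ by $2e^{-2x^2/(Lc^2)}$. Taking $x=L^{2/3}$ proves the first claim.

The function $B1_G/\nu$ takes values in $[0,1]$ and has mean at least $\mu$. It is therefore at least $\mu/2$ on a fraction at least $\mu/2$ of the outputs. One of these outputs is not exceptional, which proves the second claim. For the third, also require $Bv$ to vanish at the exceptional outputs of $B1_G$. ∎

**Reductions.** Given a code, keep the constant fraction of codewords whose success probability is at least $(1-\epsilon)/2$. Replace each density $f$ by $(1+N^{-1/3})f+e^{-L^2}$. Make the counts of sampled molecules independent Poisson variables with means $rf(x)$, using the new $f$.

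With probability $1-o(1)$, the added constant produces no read and there are at least $N$ reads, which the decoder can subsample. We may thus assume that $f\ge e^{-L^2}$, that $\langle f\rangle=1+o(1)$, and that each codeword succeeds with probability at least a constant $c_0>0$. The output counts are now independent Poisson variables.

Suppose the read kernel consists of blocks $B_i$ with disjoint output sets. The output laws then satisfy

$$\log\mathbb E_{\tilde f}\Big(\frac{dP_f}{dP_{\tilde f}}\Big)^2=N\sum_i\Big\langle\frac{(B_i(f-\tilde f))^2}{B_i\tilde f}\Big\rangle.\tag{4}$$

If (4) is at most $A$, Cauchy–Schwarz gives $c_0^2\le e^AP_{\tilde f}(\text{decode }f)$. For a fixed $\tilde f$, at most $e^A/c_0^2$ codewords can have this property.

**Lemma 2.** Suppose that, apart from outputs of total probability $o(1/N)$, the read kernel consists of $O(L)$ balanced blocks $B_i$, with output lengths $O(L)$ and entries at least $e^{-O(L^2)}$. Suppose that, uniformly in $G$ and $i$,

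$$\Big\langle\frac{(B_iv)^2}{B_i1_G}\Big\rangle\le e^{2L\Delta+o(L)}\|v\|^2\tag{5}$$

on a subspace of codimension $O(\mu n)$, which may depend on $G$ and $i$. Then $\log M^*\le nL((\rho/2+\Delta)^++o(1))$. If $\rho+2\Delta<0$, then $\log M^*=o(n)$.

*Proof.* The omitted outputs are absent with probability $1-o(1)$ and can be ignored. For a codeword $f$, let $G$ index its largest entries. Choose a power of two $\theta$ with $\theta\le\min_Gf<2\theta$. Then $e^{-L^2}/2\le\theta\le2/\mu$.

Let $H$ be the intersection of the subspaces in (5) with the space of functions vanishing on $G$. It has codimension $O(n/L^3)$, and the orthogonal projection $P_H$ satisfies $\|P_Hf\|\le2\theta$.

Classify the codewords by $G$, by $\theta$, and by $f-P_Hf$ quantized to accuracy $e^{-CL^2}$, with $C$ a large constant. Since $\|f\|\le2\sqrt n$, there are $e^{o(n)}$ classes.

On the whole space, the form in (5) is at most $e^{O(L^2)}\|v\|^2$. For $f,\tilde f$ in one class, $\tilde f\ge\theta1_G$, so (4) is at most

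$$\frac{2N\Lambda}\theta\|P_H(f-\tilde f)\|^2+o(1),\qquad\Lambda=e^{2L\Delta+o(L)}.$$

If $\rho+2\Delta<0$, this is $O(nr\Lambda/\mu)+o(1)=o(n)$, and each class has $e^{o(n)}$ members.

In general, cover the ball of radius $2\theta$ in $H$ by at most $(1+4\sqrt{\theta r\Lambda})^n$ balls of radius $\sqrt{\theta/(r\Lambda)}$. Within each ball (4) is $O(n)$. Hence $\log M^*\le n\log(1+4\sqrt{2r\Lambda/\mu})+O(n)$. ∎

A smooth stochastic kernel on $\mathcal A^L$ has entries at least $L^{-O(L)}/n$. Lemmas 1 and 2 therefore prove part 1 of Theorem 1.

### C. The Sharp Converse

Keep the reductions above. Put $\sigma=e^{\gamma L}$, $\kappa=\rho/2+\gamma>0$ and $h=Vf$. Call a singular vector *exceptional* if its singular value is one of the $O(\mu n)$ exceptions in Definition 1.

*Step 1: Classes.* Choose a power of two $\theta$ with $\theta\le e^{\langle\log h\rangle}<2\theta$. Then $e^{-L^2}/2\le\theta\le2$. By Lemma 1, $h=\theta e^{\pm o(L)}$ outside a set $Z$ of at most $\mu n$ outputs.

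Let $G$ index the largest entries of $f$. Taking geometric means in $h\ge(\min_Gf)V1_G$ shows that $f\le\theta e^{o(L)}$ outside $G$.

Let $H$ consist of the functions that vanish on $G$ and are orthogonal to the exceptional input singular vectors. Classify the codewords by $\theta$, $G$, $Z$, and $f-P_Hf$ quantized to accuracy $e^{-2L^2}$. There are $e^{o(n)}$ classes. Fix one, and let $\mathcal C$ be its convex hull. Then

$$\|V(f-\tilde f)\|\le\sigma\theta e^{o(L)}\qquad(f,\tilde f\in\mathcal C).\tag{6}$$

If $r\theta\sigma^2<e^{\kappa L}$, increase $r$ for this class until equality holds. This cannot hurt the decoder, which can thin the reads. From now on, $r\theta\sigma^2\ge e^{\kappa L}$ and $r\le e^{O(L^2)}$.

*Step 2: Typical outputs.* Let $\xi=Y/r-h$. With probability $1-o(1)$,

$$P_f(Y)\le\exp\Big(-\frac n2\langle\log(2\pi erh)\rangle+o(n)\Big),\tag{7}$$

$$\|\xi1_{Z^c}\|^2\le\theta e^{o(L)}/r,\qquad\|\xi\|\le L.\tag{8}$$

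Markov's inequality gives (8). To prove (7), let $T$ be Poisson with mean $\lambda\to\infty$ and mass function $p_\lambda$. By the local limit theorem, $-\log p_\lambda(T)-\frac12\log(2\pi\lambda)$ is bounded below and converges in law to $\chi_1^2/2$, which has mean $1/2$.

Outside $Z$, the means $rh(y)$ tend to infinity uniformly. Truncate the corresponding independent variables at a constant, apply Chebyshev's inequality, and let the constant grow slowly. On $Z$, use $-\log p_\lambda\ge0$, at a total cost of $O(\mu nL^2)=o(n)$. This proves (7).

*Step 3: Counting outputs.* Let $\mathcal Y$ be the set of histograms satisfying (8) for some codeword $f$ of the class. For such a histogram and $e\in[0,1)^n$,

$$V^{-1}(Y+e)/r=f+V^{-1}(\xi1_{Z^c}+e/r)+V^{-1}(\xi1_Z).$$

The component of the middle term along the nonexceptional singular vectors has norm at most

$$\sigma^{-1}\sqrt{\theta/r}\,\exp(o(L))\le R:=\theta\exp(-\kappa L/3).$$

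Its remaining component and the last term lie in a subspace of dimension $O(\mu n)$ determined by the class. Their sum has norm at most $\exp(O(L^2))$, so its possible values are covered by $\exp(o(n))$ balls of radius $R$. Writing $\mathcal C'$ for the $2R$-neighborhood of $\mathcal C$, we get

$$\log|\mathcal Y|\le n\log r+\log|\det V|+\log\operatorname{vol}\mathcal C'+o(n).\tag{9}$$

*Step 4: Volume.* Let $X$ be uniform on $\mathcal C'$. Write $X=X'+X''$, where $X'$ is the nearest point of $\mathcal C$. Put $a=\mathbb EX'\in\mathcal C$ and $\eta=\theta e^{-\kappa L/6}$.

Bound the differential entropy of the coordinate $X_x$ by its cross-entropy with the density

$$s\mapsto\frac1{a_x+2\eta}\exp\Big(-\frac{s^+}{a_x+\eta}-\frac{(-s)^+}\eta\Big).$$

Since $X'\ge0$, the result is at most $\log(a_x+2\eta)+1+2\mathbb E|X''_x|/\eta$. Moreover, $\sum_x\mathbb E|X_x''|\le2Rn=o(n\eta)$. Subadditivity of entropy, followed by Jensen's inequality for the doubly stochastic $V$, gives

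$$\tfrac1n\log\operatorname{vol}\mathcal C'\le1+\langle\log(a+2\eta)\rangle+o(1)\le1+\langle\log(Va+2\eta)\rangle+o(1).$$

Now let $h$ belong to the codeword of the class that minimizes $\langle\log h\rangle$. Outside $Z$, use

$$\log\frac{Va+2\eta}h\le\frac{|Va-h|+2\eta}h.$$

By (6), these outputs contribute at most $(\sigma+e^{-\kappa L/6})e^{o(L)}=o(1)$ to the average. The outputs in $Z$ contribute $O(\mu L^2)$. Thus

$$\tfrac1n\log\operatorname{vol}\mathcal C'\le1+\langle\log h\rangle+o(1).\tag{10}$$

*Step 5: Conclusion.* Let the class have $M'$ members. Each is decoded correctly from an output satisfying (7) and (8) with probability at least $c_0/2$. Summing these probabilities, $c_0M'/2$ is at most $|\mathcal Y|$ times the largest bound in (7). By (9) and (10),

$$\frac1n\log M'\le\frac12\log\frac{er}{2\pi}+\frac12\langle\log h\rangle+\frac1n\log|\det V|+o(1).$$

If $r$ was not increased, then $\langle\log h\rangle\le\log\langle h\rangle=o(1)$ gives the required bound. Flatness implies $\frac1n\log|\det V|=\gamma L+o(L)$. So if $r$ was increased, the right side is $\kappa L/2+o(L)$, which is below the value $\kappa L+o(L)$ of (1). Summing over the classes completes the proof. ∎

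## Appendix B: Analysis of the IDS Channel

### A. Basic Properties

The probability of $s$ survivors and output length $m$ is

$$\nu(s,m)=\binom Ls\binom msd^{L-s}\bar d^sp^{m-s}\bar p^{s+1}.$$

Let $D_{L\to s}$ keep a uniformly chosen set of $s$ positions. Let $U_{s\to m}$ insert uniform symbols at a uniformly chosen set of $m-s$ output positions. Both are contractions, and

$$W_m=\sum_s\nu(s,m)\,U_{s\to m}D_{L\to s}\,w^{\otimes L}.\tag{11}$$

Thus $W_m$ is balanced with mass $\nu_m=\sum_s\nu(s,m)$.

For $\lambda\in(0,1)$, put $\lambda'=\lambda/(\lambda+z(1-\lambda))$. With $\operatorname{Bin}$ denoting the binomial mass function, direct substitution gives

$$\nu(s,m)=\bar p\,e^{-L\psi(\lambda)}(p/\lambda)^{m-L}\operatorname{Bin}_{L,\lambda'}(s)\operatorname{Bin}_{m,1-\lambda}(s).\tag{12}$$

Summing over $s$ shows that, for every $\lambda$,

$$\nu_m\le e^{-L\psi(\lambda)}(p/\lambda)^{m-L}.\tag{13}$$

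For $L\le m\le CL$, with $C$ constant, choose $\lambda$ so that $L\lambda'=m(1-\lambda)$. This $\lambda$ exists by continuity and stays in a compact subset of $(0,1)$. The two binomials have the same mean, so by the local limit theorem (13) is then tight up to a factor $L^{O(1)}$.

At $\lambda=\lambda_*$ we have $\lambda'=1-\lambda_*$. The local limit theorem gives

$$\nu_L\sim\frac{\bar p\,b^{2L}}{\sqrt{4\pi L\lambda_*(1-\lambda_*)}},\qquad\nu_m=b^{2L}e^{o(L)}\quad(|m-L|\le k_0).\tag{14}$$

An *alignment* matches a set of input positions, in order, to a set of output positions. Its kernel applies $w$ to the matched symbols and fills the other output positions uniformly.

**Lemma 3.** Let $B$ be a nonnegative combination of alignment kernels. Suppose that removing one matched pair reduces the weight of an alignment by at most a factor $L^{O(1)}$. Then $B$ is smooth.

*Proof.* Let $y,y'$ differ at position $i$. Alignments that leave $i$ unmatched contribute equally to $B(x,y)$ and $B(x,y')$. From any other alignment, remove the pair containing $i$. The old contribution to $B(x,y)$ is at most $qL^{O(1)}$ times the new contribution to $B(x,y')$. This map on alignments is at most $L$-to-one. ∎

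For $W_m$, removing a pair multiplies the weight by $z$. So $W_m$ is smooth, uniformly in $m$.

### B. Proof of Theorem 4

Choose orthonormal bases of $\mathcal H_1$ with $we_i=\sigma_ie_i'$ and $e_0=e_0'=1$. Their tensor products $e_u$ and $e'_u$ are indexed by words, and $w^{\otimes L}e_u=\sigma(u)e'_u$.

On $\mathcal H_m$, let $\partial=mD_{m\to m-1}$. Its adjoint is $\partial^*=mU_{m-1\to m}$. Averaging a coordinate annihilates every nonconstant basis function. In either word basis, $\partial$ therefore deletes a zero in all possible ways, and $\partial^*$ inserts a zero in all possible ways. Both preserve the sequence of nonzero letters, which we call the *skeleton*.

Fix a skeleton of length $\ell$, and describe a word by its runs of zeros $c_0,\dots,c_\ell$. Then $\partial$ is the sum over $i$ of the maps lowering $c_i$ by one with coefficient $c_i$. Likewise, $\partial^*$ is the sum of the maps raising $c_i$ by one with coefficient $c_i+1$. On words of length $m$,

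$$\partial\partial^*-\partial^*\partial=\sum_i(2c_i+1)=2m-\ell+1.\tag{15}$$

In particular, $\partial^*$ is injective. The kernel of $\partial$ at length $t$ thus has dimension $\binom t\ell-\binom{t-1}\ell$ for $t>\ell$, and dimension one for $t=\ell$. This is the number of words of length $L$ with the given skeleton and the given value of $t$.

Take a unit vector $v$ in this kernel, and put $j=t-\ell$. Summing (15) over the lengths $t,\dots,m-1$ gives

$$\partial(\partial^*)^{m-t}v=(m-t)(m+j)(\partial^*)^{m-t-1}v.$$

Let $v^{(m)}$ be $(\partial^*)^{m-t}v$, normalized. Then

$$\partial v^{(m)}=\sqrt{(m-t)(m+j)}\,v^{(m-1)},\qquad\partial^*v^{(m-1)}=\sqrt{(m-t)(m+j)}\,v^{(m)}.$$

Start from orthonormal bases of all these kernels. The resulting vectors of length $m$ are orthogonal, as one sees by moving powers of $\partial^*$ across the inner product. By the dimension count, they form a basis.

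For $s\ge t$, both $D_{m\to s}$ and $U_{s\to m}$ act between $v^{(m)}$ and $v^{(s)}$ with coefficient

$$\prod_{i=s+1}^m\frac{\sqrt{(i-t)(i+j)}}i=\binom ms^{-1}\sqrt{\binom{m-t}{m-s}\binom{m+j}{m-s}}.$$

For $s<t$, $D_{L\to s}$ annihilates $v^{(L)}$. Since $\sigma(u)$ depends only on the skeleton, substitution in (11) gives (2). ∎

## Appendix C: Proof of Theorem 2

### A. Fixed-Length Reads

The kernel $V_F$ is a sum of padded and truncated versions of the $W_m$. It is therefore smooth and doubly stochastic.

Let $A_d$ delete each symbol with probability $d$ and pad uniformly to length $L$. Its matrix is

$$A_d(x,y)=\sum_{S\subseteq\{1,\dots,L\}}(d/q)^{L-|S|}\bar d^{|S|}\,\mathbf 1\{x_S=y_1\cdots y_{|S|}\}.$$

The transpose of $A_p$ fills each of $L$ output positions with a uniform symbol with probability $p$, and with the next input symbol otherwise. Padding remains uniform under substitution and insertion. Hence

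$$V_F=A_p^*\,w^{\otimes L}A_d.$$

Let $\mathcal E_0$ be the constants. For $t\ge1$, let $\mathcal E_t$ consist of the functions of the first $t$ symbols that have zero mean in symbol $t$. These spaces decompose $\mathcal H_L$ orthogonally, and $\dim\mathcal E_t=q^t-q^{t-1}$.

A deletion pattern annihilates $\mathcal E_t$ if it deletes position $t$. If it keeps $t$ and deletes $i$ earlier positions, it acts as a contraction from $\mathcal E_t$ into $\mathcal E_{t-i}$. For $i=0$ it acts as the identity. So $A_d$ is block triangular with diagonal blocks $\bar d^tI$, and its block from $\mathcal E_t$ to $\mathcal E_{t-i}$ has norm at most $\binom ti\bar d^{t-i}$. It follows that

$$\log\det A_d=\sum_{t=1}^Lt(q^t-q^{t-1})\log\bar d=\Big(nL-\frac{n-1}{q-1}\Big)\log\bar d.\tag{16}$$

Write $A_d$ as its diagonal part times $I+T$. Then $T^{L+1}=0$ and $\|T\|\le e^{O(L)}$. The finite Neumann series gives $\|A_d^{-1}\|\le e^{O(L^2)}$.

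Next, compress $A_d$ to the levels $t>L-k_0$. This is a perturbation of rank at most $2\mu n$. For the compression, $T^{k_0}=0$ and $\|T\|\le k_0^2L^{k_0}$, so all its singular values are $\bar d^Le^{O(\log^3L)}$. By interlacing, $A_d$ is flat with exponent $\log\bar d$.

Flatness is preserved by adjoints. It is also preserved by products, with exponents adding, because bulk norm bounds multiply for the operators and for their inverses. Thus $V_F$ is flat with exponent $\Delta_F<0$. Theorem 1 and (16) prove both claims for F.

### B. Size-Selected Reads

A retained read has the smooth doubly stochastic kernel $V_S=W_L/\nu_L$. Put $a=L-t$. Theorem 4 gives

$$\tau_L(u)=\bar d^L\bar p^{L+1}\Sigma(u),\qquad\Sigma(u)=\sum_{i=0}^az^i\binom ai\binom{L+j}i.\tag{17}$$

For uniform $u$, we have $\Pr[a\ge i]=q^{-i}$ for $i\le L$. Since $1\le\Sigma(u)\le(1+2zL)^a$, Example 1 and (14) show that $V_S$ is flat with exponent $\gamma_S=\Delta_F-2\log b$. This exponent is negative because $b^2>\bar p\bar d$.

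For fixed $a$, we have $j/L\to1/q$ in probability, and the last term of $\Sigma(u)$ dominates. Hence

$$\log\Sigma(u)-a\log L\to a\log\big(z(1+1/q)\big)-\log a!.$$

For $a\ge1$, the bounds $(zL/a)^a\le\Sigma(u)\le(1+2zL)^a$ show that the left side is $O(a\log(a+2))$, so it is uniformly integrable. Therefore

$$\frac1n\log|\det W_L|=L\Delta_F+\log\bar p+\frac{\log\big(zL(1+1/q)\big)}{q-1}-\sum_{i\ge2}\frac{\log i}{q^i}+o(1).\tag{18}$$

The number of retained reads is binomial with mean $N\nu_L$, whatever the codeword. Put $\rho_S=\rho+2\log b$, so that $\rho_S+2\gamma_S=\rho+2\Delta_S$.

If this quantity is positive, then $\rho_S>0$, and the number of retained reads is $(1+o(1))N\nu_L$ with probability $1-o(1)$. The optimal code size is monotone in the number of reads, and Theorem 1 holds for every $\epsilon$. Hence

$$\frac1n\log M^*_S=\frac12\log\frac{er}{2\pi}-\frac12\log\nu_L+\frac1n\log|\det W_L|+o(1).$$

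Now substitute (14) and (18).

If $\rho+2\Delta_S<0$, choose $\rho'$ with $\max\{\rho_S,0\}<\rho'<-2\gamma_S$. With probability $1-o(1)$, at most $ne^{\rho'L}$ reads are retained. Part 1 of Theorem 1 then applies. ∎

## Appendix D: Proofs of Theorem 3 and Proposition 1

### A. A Linear Modulation Scheme

Use only the reads of one length $m=L+k$, with $k\ge0$. Put $j_0=\lfloor L/q-L^{2/3}\rfloor$. Let $\mathcal U$ be the set of words, other than the all-zero word, that have at least $j_0$ zeros and satisfy $\log\sigma(u)\ge L\Delta_w-L^{2/3}$. Membership depends only on the skeleton, and $|\mathcal U|=(1-o(1))n$.

Keep only the term $s=L$ in (2). With $a=L-t$, comparing the factors of the binomial coefficients gives

$$\binom{a+k}k\binom{m+j}k\ge\binom{m+a+j}k,$$

and $a+j$ is the number of zeros in $u$. On the span of $\{e_u:u\in\mathcal U\}$, we therefore have $\|W_mv\|^2\ge\nu_m\Lambda\|v\|^2$, where

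$$\Lambda=e^{2L\Delta_F-o(L)}\,\frac{p^{2k}}{\nu_m}\binom{m+j_0}k\le1.\tag{19}$$

The last inequality follows from $\|W_m\|\le\nu_m$. Assume that $r\Lambda$ grows exponentially in $L$.

*Encoding.* Put $\zeta=L/\sqrt{N\Lambda}$. Let the message symbols $c_u$ be multiples of $\zeta$ with $|c_u|\le1/(L\sqrt n)$. Each symbol has at least $\sqrt{r\Lambda}/L^2$ possible values. With independent uniform signs $\omega_u$, form

$$f=1+\sum_{u\in\mathcal U}\omega_uc_ue_u.$$

For every $x$, $\sum_ue_u(x)^2\le n$. Hoeffding's inequality gives $\max_x|f(x)-1|\le1/2$, except with probability $2ne^{-L^2/8}=o(1)$. Round the entries of $gf$ up or down, keeping their sum equal to $K$. The stored density $\hat f$ satisfies $0\le\hat f\le2$ and $\|\hat f-f\|\le1/g$. By Parseval's identity, at most $16/(g\zeta)^2=O(n/L^2)$ coefficients move by $\zeta/4$ or more.

*Decoding.* Let $\phi_u=W_m(W_m^*W_m)^{-1}e_u$. Since $W_m^*W_m$ preserves skeletons, $\|\phi_u\|^2\le1/(\nu_m\Lambda)$. Sum $\phi_u$ over the reads of length $m$ and divide by $N$. This estimate has mean $\langle\hat fe_u\rangle$. Its variance is at most $2/(N\Lambda)$, because $W_m\hat f\le2\nu_m$. It therefore errs by $\zeta/4$ or more with probability at most $32/L^2$.

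After rounding the estimates, at most $n/L$ symbols are wrong, with probability $1-O(1/L)$. An outer Reed–Solomon code of rate $1-O(1/L)$ corrects them. A field of size at least $n$ is obtained by grouping a bounded number of symbols. Averaging over the signs, some fixed choice gives vanishing average error, with

$$\log M\ge\tfrac n2\log(r\Lambda)-o(nL).\tag{20}$$

*Proof of Proposition 1.* For $k=0$, (14) and (19) give $\Lambda=e^{2L\Delta_S-o(L)}$. The same is true for $p=d=0$, where $\nu_L=1$.

The changes of basis are Kronecker transforms and cost $O(nL)$ operations. The decoder applies $W_L^{-1}$ to the histogram. In the word bases, $W_L$ is a diagonal matrix times a linear combination of the operators $(\partial^*)^i\partial^i$. This combination can be applied in $nL^{O(1)}$ operations. It is symmetric, and by (17) it has at most $(L+1)^2$ distinct eigenvalues, all positive. Its inverse is thus a polynomial in it of degree below $(L+1)^2$. Fast Reed–Solomon encoding and decoding also cost $nL^{O(1)}$ operations. ∎

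*Lower bound in Theorem 3.* Fix $\lambda$. By (13) and (19),

$$\Lambda\ge e^{2L\Delta_F+L\psi(\lambda)-o(L)}(p\lambda)^k\binom{L+j_0+k}k.$$

The terms $(p\lambda)^k\binom{L+j_0+k}k$ sum to $(1-p\lambda)^{-(L+j_0+1)}$. They are proportional to a negative binomial law with mean $O(L)$, so some term with $k=O(L)$ is at least $e^{L\Gamma^-(p\lambda)-o(L)}$. Apply (20) and optimize $\lambda$. Taking $\lambda=\lambda_*$ shows that $\Delta^->\Delta_S$.

### B. Converse for Unrestricted Reads

For $m=L+k$, let $\omega(x,y)$ count the occurrences of $x\in\mathcal A^L$ as a subsequence of $y\in\mathcal A^m$. Let $\Omega$ be the uniform average over $y$ of $\max_x\omega(x,y)$.

**Lemma 4.** For $0<\alpha\le1$, we have $\Omega\le(1-q^{-\alpha})^{-k}\binom mk^{2\alpha}$.

*Proof.* Take increasing maps $\iota,\iota':\{1,\dots,L\}\to\{1,\dots,m\}$ that differ at $J$ arguments. They select the same word from a uniform $y$ with probability $q^{-J}$. Indeed, each disagreement forces the symbol at position $\max\{\iota(l),\iota'(l)\}$ to equal an earlier symbol, and these positions are distinct.

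Let $J(y)$ be the largest $J$ among pairs that select the same word from $y$. Summing over pairs gives $\langle q^{J(y)}\rangle\le\binom mk^2$.

Every occurrence of $x$ lies pointwise between its leftmost and rightmost occurrences. It is thus determined by its offsets $\iota(l)-l$ at the arguments where those two differ, of which there are at most $J(y)$. The offsets are nondecreasing and lie in $\{0,\dots,k\}$. Therefore

$$\omega(x,y)\le\binom{J(y)+k}k\le(1-q^{-\alpha})^{-k}q^{\alpha J(y)}.$$

Average over $y$ and apply Jensen's inequality. ∎

We may assume that $\Delta^+$ is finite. For a large constant $C$, a Chernoff bound shows that outputs longer than $CL$ have probability $o(1/N)$. For $m\le CL$, every entry of $W_m$ is at least $d^L(p/q)^m\bar p$. By Lemma 2, it remains to verify (5) with $\Delta=\Delta^+$ for each $m\le CL$.

Every term of (11) with $s\le L-k_0$ vanishes on the kernel of $D_{L\to L-k_0}w^{\otimes L}$, which has codimension at most $\mu n$. Hence $W_m$ has bulk norm at most

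$$e^{L\Delta_w}\sum_{s>L-k_0}\nu(s,m).\tag{21}$$

*Short reads.* If $m\le L-k_0$, then (21) is zero. If $L-k_0<m<L$, it is $e^{L\Delta_F+o(L)}$. Lemma 1 and (14) give (5) with $\Delta_S\le\Delta^+$.

*Long reads.* For $m=L+k$ with $k\ge0$, factor $W_m=UB$, where $U=U_{L\to m}$ and

$$B=\sum_s\nu(s,m)\,U_{s\to L}D_{L\to s}\,w^{\otimes L}.$$

The kernel $B$ is balanced with mass $\nu_m$. Its alignments have weights $\nu(s,m)/\binom Ls^2$. Removing a pair multiplies the weight by $z(L-s+1)/(m-s+1)\ge z/m$, so $B$ is smooth by Lemma 3.

The bound (21) also applies to $B$. Since $\nu(s-1,m)\le zL^2\nu(s,m)$, the bulk norm of $B$ is at most $e^{L\Delta_F}p^k\binom mk$. Put $\varphi=B1_G$. By Lemma 1, on a subspace of codimension $O(\mu n)$,

$$\|Bv/\sqrt\varphi\|^2\le e^{2L\Delta_F+o(L)}\frac{p^{2k}}{\nu_m}\binom mk^2\|v\|^2.\tag{22}$$

We have $(Uf)(y)=\binom mk^{-1}\sum_x\omega(x,y)f(x)$. The operator $f\mapsto U(\sqrt\varphi f)/\sqrt{U\varphi}$ therefore has squared Hilbert–Schmidt norm

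$$\frac n{\binom mk}\left\langle\frac{\sum_x\varphi(x)\omega(x,y)^2}{\sum_x\varphi(x)\omega(x,y)}\right\rangle\le\frac{n\Omega}{\binom mk}.$$

At most $\mu n$ of its squared singular values exceed $\Omega/(\mu\binom mk)$. Apply it to $Bv/\sqrt\varphi$ and use (22). On a subspace of codimension $O(\mu n)$,

$$\Big\langle\frac{(W_mv)^2}{W_m1_G}\Big\rangle\le e^{2L\Delta_F+o(L)}\frac{p^{2k}}{\nu_m}\binom mk\Omega\,\|v\|^2.$$

Choose $\lambda$ so that (13) is tight up to a factor $L^{O(1)}$. The coefficient of $\|v\|^2$ is then at most

$$e^{2L\Delta_F+L\psi(\lambda)+o(L)}(p\lambda)^k\binom mk\Omega.$$

For an admissible $\alpha$, put $\vartheta=(p\lambda/(1-q^{-\alpha}))^{1/(1+2\alpha)}<1$. By Lemma 4,

$$(p\lambda)^k\binom mk\Omega\le\left[\binom{L+k}k\vartheta^k\right]^{1+2\alpha}\le(1-\vartheta)^{-L(1+2\alpha)}.$$

The infimum of the right side over $\alpha$ is $e^{L\Gamma^+(p\lambda)}$. This proves (5), and hence the upper bound.

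### C. Small Noise

For small $x$, take $\alpha=1/\log(1/x)$. Since $1-q^{-\alpha}\ge\alpha/2$,

$$\Big(\frac x{1-q^{-\alpha}}\Big)^{1/(1+2\alpha)}\le2e^2x\log(1/x).$$

Thus $\Gamma^+(x)=O(x\log(1/x))$. Also, $\psi(\lambda)\le-\lambda+3\delta$ for small $\delta$.

If $\lambda\ge6\delta$, then $\Gamma^+(p\lambda)=O(\lambda\delta\log(1/\delta))\le\lambda/2$, so $\psi(\lambda)+\Gamma^+(p\lambda)\le0\le\psi(\lambda_*)$. If $\lambda<6\delta$, then $\Gamma^+(p\lambda)=O(\delta^2\log(1/\delta))$. The same estimates hold for $\Gamma^-$. Hence

$$0\le\Delta^\pm-\Delta_S=O\big(\delta^2\log(1/\delta)\big).$$

Finally,

$$\Delta_S=\Delta_w+\tfrac12\log(\bar p\bar d)-\log(1+\sqrt z)=\Delta_w-\tfrac12(\sqrt p+\sqrt d)^2+O(\delta^2).$$

This completes the proof of Theorem 3. ∎
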